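# Does Environment Generation Learn Invariance When Invariance Dominates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Environment generation trains a graph model on new graphs, made by joining the subgraph extracted from one training graph with the remainder of another. It is known that this can fail when spurious correlations are stronger than invariant ones. We study the opposite, favorable case: every invariant piece of the graph is more informative than every spurious piece, the size of the invariant subgraph is known, and the population objective is solved exactly. Keeping the prediction unchanged on all generated graphs does not suffice. When the extracted subgraph is kept unchanged as well, the outcome depends on the *loss function*, and we determine exactly which losses work. For any number of classes, the optimum is always the invariant subgraph if and only if the Bayes risk of the loss is a *mixture of weighted geometric means*. The exponential loss therefore identifies the invariant subgraph, while cross-entropy, the hinge loss and every bounded loss can fail to. A generalized cross-entropy loss works exactly when its exponent is a negative integer.

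## 1 Introduction

Invariant graph learning seeks a subgraph whose relation to the label persists under distribution shift, so that predictions based on it generalize out of distribution (OOD) [3, 4, 20]. Environment labels are rarely available. DIR [20] and GREA [10] therefore generate environments: they keep the extracted subgraph of a graph and exchange the rest.

Chen et al. [3] examined this procedure on two-piece graphs. They showed that a featurizer which mistakes a stronger spurious piece for the invariant one generates data in which the invariant correlation disappears. In their two-piece experiments, GREA does well once the invariant piece is the stronger one. This suggests that strong spurious correlations are the only obstacle, and leads to the following question:

> *If every invariant piece is stronger than every spurious piece, does perfectly optimized environment generation recover the invariant subgraph?*

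We answer it for graphs with any number of pieces. First, a model whose *prediction* survives every exchange can still depend on arbitrarily weaker spurious pieces and misclassify almost every test graph (Prop. 3.3). We then require the *extracted subgraph* to survive every exchange. Even so, maximizing its mutual information with the label selects a spurious piece, already with four binary pieces (Prop. 3.5).

The second failure is caused by the loss. All strictly proper losses learn the same posterior from a given subgraph, but they rank featurizers differently. Theorem 4.1 characterizes the losses that always rank the invariant featurizer first.

We make three contributions:

- We give failure cases of environment generation under invariance dominance.
- We prove a necessary and sufficient condition on the loss for identifying the invariant subgraph. Sufficiency covers stochastic featurizers. Necessity already holds for deterministic featurizers and a single spurious piece.
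- We show that if pieces are compared only by their individual risks, the Bayes risk must be a single geometric mean (Theorem 4.3). With symmetric classes, this singles out the Bayes risk of the exponential loss.

Unlike the analyses of Wu et al. [20] and Qiu et al. [15], our guarantee does not assume that the invariant subgraph makes the rest of the graph independent of the label. In our setting, spurious pieces can carry additional label information.

## 2 Background and Preliminaries

**Notation.** The label $Y$ is uniform on $[K]$, with $K\ge2$. Let $\Gamma=(0,\infty)^K$, with products and quotients taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_y$ for the $y$th unit vector. For $t$ in the probability simplex $\Delta$, the weighted geometric mean of $u\in\Gamma$ is $u^t=\prod_y u_y^{t_y}$.

**Losses.** A loss assigns a cost $\ell(a,y)\in[0,\infty)$ to output $a$ and label $y$. Its *Bayes risk* is
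$$\Phi(u)=\inf_a\sum_y u_y\,\ell(a,y),\qquad u\in[0,\infty)^K .$$
Throughout, we assume that a known label costs nothing and an unknown label costs something: $\Phi(\mathbf 1_y)=0$ for all $y$, and $\Phi(\mathbf 1)>0$.

The function $\Phi$ is concave, nondecreasing and homogeneous of degree one. It is also continuous. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because $u_n\to u$ implies $u_n\ge(1-\delta)u$ eventually, for each $\delta>0$.

For cross-entropy, $\Phi$ restricted to $\Delta$ is the Shannon entropy. Minimizing this loss thus maximizes $I(\widehat G_c;Y)$ for the extracted subgraph $\widehat G_c$, as in the objectives of [3, 4]. The *exponential loss* [22] is $\ell(a,y)=e^{-a_y}$ with $\sum_y a_y=0$. By the AM–GM inequality, it has $\Phi(u)=K(u_1\cdots u_K)^{1/K}$.

For $K=2$ we use labels $\pm1$. A *margin loss* is $\ell(a,y)=\psi(ya)$, with $\psi$ nonincreasing, $\psi(0)>0$ and $\psi(+\infty)=0$. An error is the event $ya\le0$. The 0–1, hinge, logistic (cross-entropy) and exponential losses are margin losses.

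**Subgraph selection without leakage.** Azzolin et al. [1] call a subgraph strictly sufficient if no change to its complement alters the prediction, and relate sufficiency to invariance. Oosterhuis et al. [12] show that a selector leaks no information exactly when the probability of a selection depends only on the selected values. This is Rubin's missing-at-random condition [16]. These two notions are the constraints we study.

A deterministic selector without leakage is a subcube partition. Such partitions can be more powerful than decision trees [9, 17], and can contain more subcubes of a given type than a fixed set of coordinates provides [8, 18]. To our knowledge, the question of which losses can profit from this extra power has not been considered. Mixtures of Rényi divergences are characterized in [11], but through a different property, additivity over independent experiments.

## 3 Pitfalls of Environment Generation under Invariance Dominance

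We extend the two-piece graphs of [3] to several pieces.

**Definition 3.1 (Multi-piece graphs).** There are $k$ pieces, and piece $i$ is a motif $X_i$ from a finite set $\Omega_i$. In environment $e$:

(a) Draw $Y$ uniformly.

(b) Draw the pieces independently given $Y$, with likelihood vectors $p_i^e(\omega)=\big(P^e(X_i=\omega\mid Y=y)\big)_y\in\Gamma$.

(c) Assemble a graph $G$ from which the pieces can be read. We identify $G$ with $x=(x_1,\dots,x_k)$.

The pieces in an unknown set $I$, of known size $s$, are *invariant*: $p_i^e=p_i$ for all $e$. Each other piece is *spurious*, and its law differs between two training environments. The learner sees a mixture of finitely many training environments, with weights $w_e>0$ and no environment labels.

A *binary piece* with flip rate $\alpha$ equals $-Y$ with probability $\alpha$ and $Y$ otherwise. Its correlation with the label is $1-2\alpha$.

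**Assumption 3.2 (Invariance dominance).** Each invariant piece has pairwise distinct class-conditional laws. For every training environment $e$, every $i\in I$ and every $j\notin I$, there is a stochastic matrix $W$ with positive entries such that $p_j^e(\omega')=\sum_\omega W(\omega,\omega')\,p_i(\omega)$.

In words, each spurious piece is distributed like a noisy copy of each invariant piece. For binary pieces, this holds when the flip rates satisfy $\alpha_i<\beta_j^e\le 1/2$. That is the invariance-dominated case of variation consistency in [3].

A *featurizer* $g$ selects a set $S$ of at most $s$ pieces with probability $\pi(S\mid x)$, and a classifier acts on $\widehat G_c=(S,x_S)$. The *invariant featurizer* $g^*$ always selects $I$.

Environment generation keeps $x_S$ and takes the missing pieces from another training graph. This agrees with the rule analyzed in [3] when both graphs have the same selected set, and it always yields a multi-piece graph. Every completion of $x_S$ is generated with positive probability.

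### 3.1 Pitfalls of stable predictions

Call a deterministic model *prediction-stable* if, for every $x$, its output on each graph generated from $x$ equals its output on $x$. Such a model has the same risk in the generated and the original environments.

**Proposition 3.3.** *Fix a margin loss, $C>1$ and $\delta>0$. There is an instance with binary pieces, satisfying Assumption 3.2, in which:*

1. *every invariant correlation is at least $C$ times every spurious correlation;*
2. *a classifier on the invariant subgraph has error at most $\delta$ in every environment;*
3. *every prediction-stable model with at most twice the infimal training risk of such models has error at least $1-\delta$ in an environment with reversed spurious correlations.*

Appendix B.1 contains the proof. The model pools many more than $s$ pieces and then displays $s$ of them that force its answer. On a generated graph, it may display different ones. The next definition rules this out.

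### 3.2 Pitfalls of stable subgraphs

**Definition 3.4 (Stable featurizer).** A featurizer is *stable* if $\pi(S\mid x)$ depends on $x$ only through $x_S$.

A deterministic featurizer is stable exactly when it extracts the same subgraph from $x$ and from every graph generated from $x$. Write $p^e(x_S)=\prod_{i\in S}p^e_i(x_i)$. After optimizing the classifier, a stable featurizer has training risk
$$R(g)=\frac1K\sum_{S,\,x_S}\pi(S\mid x_S)\,\Phi\Big(\sum_e w_e\,p^e(x_S)\Big).\tag{1}$$
A model that depends only on the invariant pieces has risk at least $R(g^*)$. Any model with smaller risk therefore uses a spurious piece.

With two pieces and $s=1$, a stable featurizer cannot adapt its choice to the graph, so it cannot beat $g^*$. With four pieces it can.

**Proposition 3.5.** *Use the 0–1, hinge or cross-entropy loss. Let the invariant pieces $X_0,X_1,X_2$ have flip rates $\varepsilon^5,\varepsilon^2,\varepsilon^2$. Let the spurious piece $X_3$ have flip rates $2\varepsilon^2$ and $4\varepsilon^2$ in two equally weighted environments. As $\varepsilon\to0$, every risk minimizer with a stable featurizer has error at least $(1-o(1))\varepsilon^4$ when the spurious correlation is reversed. The invariant prediction $X_0$ has error $\varepsilon^5$ in every environment.*

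The proof, in Appendix B.2, uses the following featurizer $g^\circ$, which is Savický's subcube partition [17, 9]:

- If $x_1=x_2=x_3$, drop piece $0$.
- Otherwise, there is a unique $i$ with $(x_i,x_{i+1})=(+1,-1)$, where indices run cyclically through $1,2,3$. Drop piece $i+2$.

### 3.3 The remaining challenge

| Unchanged on generated graphs | 0–1, hinge, cross-entropy | Exponential |
|---|:-:|:-:|
| Prediction | ✗ | ✗ |
| Extracted subgraph | ✗ | ✓ (Sec. 4) |

*Table 1: Whether the optimum is always invariant under Assumption 3.2.*

A stable featurizer already behaves consistently on every graph that can be generated, so generating more graphs will not remove $g^\circ$. We turn to the loss instead. Call a loss **faithful** if, on every instance satisfying Assumption 3.2, $g^*$ is the unique minimizer of $R$ among stable featurizers.

> *Which losses are faithful?*

## 4 Learning Invariant Subgraphs with a Faithful Loss

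### 4.1 Learning with geometric means

**Why geometric means succeed.** Fix an environment $e$ and $t\in\Delta$. Put $Z_i^e(t)=\sum_\omega p_i^e(\omega)^t$. Let $P_t^e$ be the product distribution under which piece $i$ has law $p_i^e(\omega)^t/Z_i^e(t)$. Then $p^e(x_S)^t=P_t^e(x_S)\prod_{i\in S}Z_i^e(t)$, so every stable featurizer satisfies
$$\sum_{S,\,x_S}\pi(S\mid x_S)\,p^e(x_S)^t=\mathbb E_{x\sim P_t^e,\ S\sim\pi(\cdot\mid x)}\ \prod_{i\in S}Z_i^e(t).\tag{2}$$
This is the change of measure behind Wald's identity [19]. It shows that, in one environment and for $\Phi(u)=u^t$, the risk of an adaptive featurizer is an average of the risks of fixed subsets. Adapting to the graph gains nothing.

**Why other losses fail.** A *line* is a set of graphs obtained by letting one piece vary. Give it the weight $\Phi$ of the likelihood vector of its fixed pieces. If the pieces are identically distributed and $\Phi$ is a mixture of geometric means, the total weight of a family of disjoint lines increases with the set they cover.

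For every other $\Phi$, we construct a set tiled by lines and a *subset* tiled by lines of *larger* total weight (Lemma B.1). A featurizer can use a spurious piece to switch between the two tilings, and this lowers its risk.

### 4.2 The resulting objective

For a deterministic featurizer $g$ and classifier $f_c$, let $G'$ be a graph generated from $G$. The argument above suggests
$$\min_{f_c,\,g}\ \mathbb E\,\exp\big(-f_c(g(G))_Y\big)+\mu\,\Pr\big[g(G')\ne g(G)\big],\tag{3}$$
where the logits $f_c$ sum to zero. The featurizer is run again on the generated graph.

The penalty vanishes exactly for stable featurizers, and there are finitely many deterministic featurizers. By Theorem 4.1 below, on each instance satisfying Assumption 3.2, the only optimal featurizer in (3) is $g^*$ once $\mu$ is large enough.

### 4.3 Theoretical analysis

**Theorem 4.1.** *For every $K\ge2$ and every loss, the following are equivalent.*

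*(a) The loss is faithful.*

*(b) On every instance that satisfies Assumption 3.2 and has one spurious piece, every deterministic stable featurizer has $R(g)\ge R(g^*)$.*

*(c) The kernel $(u,v)\mapsto\Phi(uv)$ is positive semidefinite on $\Gamma$.*

*(d) There is a finite nonnegative measure $\nu$ on $\Delta$ such that $\Phi(u)=\int u^t\,d\nu(t)$ for all $u\in\Gamma$.*

We prove the theorem in Appendix B.3. It settles the common losses, including the generalized cross-entropy $\ell_q(a,y)=(1-a_y^q)/q$ of [21], which DisC [6] employs. Here $a$ is a positive probability vector. We allow every real $q$, with $q=0$ meaning cross-entropy.

**Corollary 4.2.** *The exponential loss is faithful. Cross-entropy, the binary hinge loss and all bounded losses are not. The loss $\ell_q$ is faithful if and only if $q\in\{-1,-2,-3,\dots\}$.*

Chen et al. [3] compare pieces by a single number, a conditional entropy. The analogue for a general loss is the risk of one piece alone, $R_i^e=\frac1K\sum_\omega\Phi(p_i^e(\omega))$. Cover [5] showed that, for classification error, the individually best features need not form the best subset. The next result identifies the losses for which individual risks suffice.

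**Theorem 4.3.** *The following are equivalent.*

*(a) On every instance with $R_i^e<R_j^e$ for all $i\in I$, $j\notin I$ and training environments $e$, the featurizer $g^*$ is the unique minimizer of $R$ among stable featurizers.*

*(b) $\Phi(u)=c\,u^t$ on $\Gamma$, for some $c>0$ and $t\in\Delta$.*

*If $\Phi$ is symmetric in the classes, (b) says that it is a multiple of the Bayes risk of the exponential loss.*

The proofs are in Appendices B.4 and B.5.

## 5 A Numerical Illustration

The effect also appears at moderate noise levels. Take invariant flip rates $0.05,0.1,0.1$, and spurious flip rates $0.105$ and $0.115$ in two equally weighted environments. Table 2 evaluates formula (1). No network is trained.

| Loss | $R(g^*)$ | $R(g^\circ)$ |
|---|:-:|:-:|
| 0–1 | 0.0190 | **0.0150** |
| Cross-entropy (nats) | 0.0642 | **0.0634** |
| Exponential | **0.1569** | 0.1774 |

*Table 2: Population training risks, with the smaller one in bold. Of these losses, only the exponential prefers the invariant subgraph.*

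## 6 Conclusions

Invariance dominance alone does not make environment generation identify the invariant subgraph. Preserving predictions fails for every margin loss. Preserving the extracted subgraph succeeds precisely when the Bayes risk is a mixture of geometric means. This class contains the exponential loss and excludes the usual mutual information objective.

## References

[1] S. Azzolin, A. Longa, S. Teso, A. Passerini. Reconsidering faithfulness in regular, self-explainable and domain invariant GNNs. ICLR, 2025.

[2] C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.

[3] Y. Chen, Y. Bian, K. Zhou, B. Xie, B. Han, J. Cheng. Does invariant graph learning via environment augmentation learn invariance? NeurIPS, 2023.

[4] Y. Chen et al. Learning causally invariant representations for out-of-distribution generalization on graphs. NeurIPS, 2022.

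[5] T. Cover. The best two independent measurements are not the two best. *IEEE Trans. Syst. Man Cybern.*, 1974.

[6] S. Fan et al. Debiasing graph neural networks via learning disentangled causal substructure. NeurIPS, 2022.

[7] J. Kahn. Asymptotically good list-colorings. *J. Combin. Theory A*, 1996.

[8] Z. Király, Z. L. Nagy, D. Pálvölgyi, M. Visontai. On families of weakly cross-intersecting set-pairs. *Fund. Inform.*, 2012.

[9] R. Kothari, D. Racicot-Desloges, M. Santha. Separating decision tree complexity from subcube partition complexity. RANDOM, 2015.

[10] G. Liu et al. Graph rationalization with environment-based augmentations. KDD, 2022.

[11] X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

[12] H. Oosterhuis, L. Lyu, A. Anand. Local feature selection without label or feature leakage for interpretable machine learning predictions. ICML, 2024.

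[13] N. Pippenger, J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory A*, 1989.

[14] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich*, 1928.

[15] Y. Qiu, W. Liu, Y. Zou, J. Wang, R. Li. Causal subgraph identification with minimal assumptions: a unified principle for graph generalization. arXiv:2612.30253, 2026.

[16] D. Rubin. Inference and missing data. *Biometrika*, 1976.

[17] P. Savický. On determinism versus unambiguous nondeterminism for decision trees. ECCC, 2002.

[18] Z. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.*, 1987.

[19] A. Wald. *Sequential Analysis.* Wiley, 1947.

[20] Y.-X. Wu, X. Wang, A. Zhang, X. He, T.-S. Chua. Discovering invariant rationales for graph neural networks. ICLR, 2022.

[21] Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

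[22] J. Zhu, H. Zou, S. Rosset, T. Hastie. Multi-class AdaBoost. *Stat. Interface*, 2009.

## Appendix A: Limitations and Future Directions

Our results concern population optima under exact stability. They assume recognizable, conditionally independent pieces and a known $s$. We have not studied how (3) behaves under gradient training or with finite samples.

The general counterexample in Theorem 4.1 uses many pieces and large motif sets. Proposition 3.5 covers the standard losses with four binary pieces, but we do not classify the losses that are faithful on binary pieces alone.

## Appendix B: Proofs for Theorems and Propositions

### B.1 Proof of Proposition 3.3

Fix $\theta>0$ with $e^{-\theta^2/2}\le\delta$, and let $h\to\infty$. Take $s=2^h$ invariant pieces with correlation $\rho=\theta/\sqrt s$. Take $3^h$ spurious pieces, with correlation $\rho/C$ in one environment and $\rho/(2C)$ in another of equal weight. Claim 1 is immediate. Claim 2 is Hoeffding's inequality for the majority vote.

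**The optimal risk vanishes.** Apply the depth-$h$ recursive majority of three to the spurious pieces. Each layer maps a correlation $z$ to $(3z-z^3)/2$, which is at least $\frac{47}{32}z$ for $0\le z\le\frac14$. Since $\frac{47}{32}>\sqrt2$, the correlation exceeds $\frac14$ while a constant fraction of the layers remain. The map is increasing and exceeds $z$ on $(0,1)$, so the remaining layers bring the correlation to $1-o(1)$.

Starting from the root, keep two children that agree with each kept gate. This selects $2^h=s$ leaves, which all equal the root and determine it. Output their common value times a constant $A>0$. This model is prediction-stable, and its risk is at most $\psi(A)+o(1)\psi(-A)$. Since $A$ is arbitrary, the infimal risk tends to $0$. Every model in claim 3 thus has error $o(1)$ in the first environment.

**Small training error forces large test error.** Reverse the spurious correlations of the first environment. The test law of $G$ given $Y=y$ differs from its law in the first environment given $Y=-y$ only on the invariant pieces. The density of the former with respect to the latter has second moment
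$$\Big(\frac{1+3\rho^2}{1-\rho^2}\Big)^s=O(1).$$
The output $a$ satisfies $ya\ge0$ with probability $o(1)$ under the latter law. By Cauchy–Schwarz, the same holds under the former. Hence the test error tends to $1$. ∎

### B.2 Proof of Proposition 3.5

The featurizer $g^\circ$ is stable, because each of its cases is defined by retained pieces. Predict the common value of $x_1,x_2,x_3$ when they agree, and $x_0$ otherwise. The training error is at most
$$\varepsilon^4\cdot3\varepsilon^2+\varepsilon^5\cdot5\varepsilon^2=O(\varepsilon^6).$$
With outputs of magnitude $6\log(1/\varepsilon)$, each of the three risks is $O(\varepsilon^6\log(1/\varepsilon))$. So every minimizer has training error $o(\varepsilon^5)$.

Consider $x=(+1,-1,-1,-1)$. In training, it occurs together with $Y=-1$ with probability $(\frac12-o(1))\varepsilon^5$. A minimizer therefore gives a negative output on $x$ with probability $1-o(1)$. After reversal, $x$ occurs together with $Y=+1$ with probability $(\frac12-o(1))\varepsilon^4$. Adding the same contribution from $-x$ proves the claim. ∎

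### B.3 Proof of Theorem 4.1

We use two published results.

**Fact 1** ([2, Sec. 4.4]). Let $\varphi:[0,\infty)^K\to\mathbb R$ be bounded and continuous, and let the kernel $\varphi(z+z')$ be positive semidefinite. Then $\varphi(z)=\int e^{-\langle t,z\rangle}d\nu(t)$ for a finite nonnegative measure $\nu$ on $[0,\infty)^K$.

**Fact 2** ([13]; see also [7]). Fix $r$. Suppose an $r$-uniform hypergraph has maximum degree at most $d$, and any two vertices lie in at most one edge. Then its edges can be partitioned into at most $(1+o(1))d$ matchings. The $o(1)$ term tends to zero as $d\to\infty$, uniformly over such hypergraphs.

The implication (a) ⇒ (b) is immediate. We prove the other three.

**(c) ⇒ (d).** Apply Fact 1 to $\varphi(z)=\Phi(e^{-z_1},\dots,e^{-z_K})$. Write $|t|=\sum_yt_y$. Homogeneity gives $\int e^{-j|t|}d\nu=e^{-j}\Phi(\mathbf 1)$ for $j=0,1,2$. Hence $\int(e^{-|t|}-e^{-1})^2d\nu=0$, and $\nu$ is supported on $\Delta$. This proves (d) on $(0,1]^K$, and homogeneity extends it to $\Gamma$.

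**(d) ⇒ (a).** The measure $\nu$ is nonzero because $\Phi(\mathbf 1)>0$. It has no mass at a vertex, because $\Phi(u)\ge\nu(\{\mathbf 1_y\})\,u_y$ and $\Phi(u)\to0$ as $u\to\mathbf 1_y$.

Fix a non-vertex $t\in\Delta$, a training environment $e$, and pieces $i\in I$, $j\notin I$. Hölder's inequality gives
$$p_j^e(\omega')^t=\Big(\sum_\omega W(\omega,\omega')p_i(\omega)\Big)^t>\sum_\omega W(\omega,\omega')\,p_i(\omega)^t .$$
The inequality is strict because $W$ is positive and at least two distinct class-conditional laws have positive exponent. Summing over $\omega'$ gives $Z_i^e(t)<Z_j^e(t)$. By AM–GM, $Z_j^e(t)\le1$.

If $S\ne I$ and $|S|\le s$, then $I\setminus S$ is nonempty and at least as large as $S\setminus I$. Therefore
$$\prod_{i\in S}Z^e_i(t)>\prod_{i\in I}Z^e_i(t).\tag{4}$$
For a stable $g$, concavity of $\Phi$ together with (1) and (2) yields
$$R(g)\ge\frac1K\sum_e w_e\int\mathbb E_{x\sim P_t^e,\ S\sim\pi(\cdot\mid x)}\prod_{i\in S}Z_i^e(t)\,d\nu(t).\tag{5}$$
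Equality holds for $g^*$, since invariant pieces do not depend on $e$. If $g\ne g^*$, then $S\ne I$ with positive probability, because $P_t^e$ has full support. By (4), $R(g)>R(g^*)$.

**(b) ⇒ (c).** We need a packing lemma. A *line* $\Lambda\subseteq\Omega^T$ is a set of $|\Omega|$ words obtained by fixing all coordinates but one. Given a map $\lambda:\Omega\to\Gamma$, the *level* of a word is $\lambda(x)=\prod_i\lambda(x_i)$. The level $\lambda(\Lambda)$ of a line is the same product over its fixed coordinates.

**Lemma B.1.** *Suppose (c) fails. Then there are a finite set $\Omega$, a map $\lambda:\Omega\to\Gamma$, an integer $T$, and two families $\mathcal M_+,\mathcal M_-$, each consisting of pairwise disjoint lines in $\Omega^T$, such that:*

1. *$\sum_\omega\lambda(\omega)$ is a multiple of $\mathbf 1$, and $\lambda$ takes the values $\mathbf 1$ and $(1,2,\dots,K)$;*
2. *the unions $U_\pm=\bigcup\mathcal M_\pm$ satisfy $U_-\subseteq U_+$;*
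3. *$\sum_{\Lambda\in\mathcal M_+}\Phi(\lambda(\Lambda))<\sum_{\Lambda\in\mathcal M_-}\Phi(\lambda(\Lambda))$.*

*Proof.* **Step 1: the alphabet.** Choose $u_1,\dots,u_d\in\Gamma$ and rationals $c_a$ with $\sum_{a,b}c_ac_b\Phi(u_au_b)<0$. By adding vectors with coefficient zero, assume the list contains $\mathbf 1$ and $(1,\dots,K)$. Multiply $c$ by a suitable large integer, so that the numbers $Q_{ab}=c_ac_b+1$ are integers and
$$\sum_{a,b}Q_{ab}\,\Phi(u_au_b)<0.\tag{6}$$

Let $N=\max_aQ_{aa}$. Following Pólya [14], consider the polynomial
$$F(z)=(z_1+\dots+z_d)^N\sum_{a,b}Q_{ab}z_az_b .$$
For a multi-index $m$ with $|m|=N+2$, the coefficient of $z^m$ is
$$\frac{N!}{m_1!\cdots m_d!}\Big(\langle c,m\rangle^2+(N+2)^2-\sum_aQ_{aa}m_a\Big)\ge0 .$$

Let $\Omega=[d]^N\times[d]^N\times\{-1,0,1\}$ and $r=|\Omega|$. For a vector $\xi\in\Gamma$, define
$$\lambda(\mathbf a,\mathbf b,j)=\xi^{\,j}\prod_{i=1}^N u_{a_i}/u_{b_i},$$
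where integer powers are coordinatewise. The levels sum to
$$\Big(\sum_au_a\Big)^N\Big(\sum_au_a^{-1}\Big)^N(\xi^{-1}+\mathbf 1+\xi).$$
Each coordinate of the last factor can take any value in $[3,\infty)$, so we can choose $\xi$ to make the sum a multiple of $\mathbf 1$. Every $u_a$ is the level of a letter, because $\mathbf 1$ is in the list. This proves claim 1.

The involution $(\mathbf a,\mathbf b,j)\mapsto(\mathbf b,\mathbf a,-j)$ inverts levels, so we also have $\prod_\omega\lambda(\omega)=\mathbf 1$.

**Step 2: a finite model of the two families.** For each ordered pair $(a,b)$, create $|Q_{ab}|$ *templates* $L$, with level $\lambda(L)=u_au_b$ and sign $\epsilon_L=\operatorname{sign}Q_{ab}$. A *flag* is a pair $(L,\omega)$ with $\omega\in\Omega$. It has sign $\epsilon_L$ and level $\lambda(L)\lambda(\omega)$.

In the group ring $\mathbb Z[\Gamma]$, the signed sum of the levels of all flags is
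$$F([u_1],\dots,[u_d])\,\Big(\sum_a[u_a^{-1}]\Big)^N\big([\xi^{-1}]+[\mathbf 1]+[\xi]\big).$$
All its coefficients are nonnegative. Hence there is a level-preserving injection from the negative flags into the set $V$ of positive flags.

Define $h_L:\Omega\to V$ by sending $\omega$ to $(L,\omega)$ if $L$ is positive, and to the image of $(L,\omega)$ if $L$ is negative. Then:

- each $h_L$ is injective, and $\lambda(h_L(\omega))=\lambda(L)\lambda(\omega)$;
- the sets $h_L(\Omega)$ for positive $L$ partition $V$;
- the sets $h_L(\Omega)$ for negative $L$ are pairwise disjoint.

Regard the sets $h_L(\Omega)$ as the edges of a hypergraph on $V$. By (6), the templates in some connected component satisfy
$$\sum_L\epsilon_L\,\Phi(\lambda(L))<0.\tag{7}$$
Keep only that component. The three properties persist. Identify its vertex set with $\mathbb Z/M\mathbb Z$ in any way.

**Step 3: from templates to lines.** Let $n\to\infty$ through multiples of $rM$, with everything above fixed. Take a block $B_L$ of $n$ coordinates for each template, and three extra coordinates. Let $T$ be the total number of coordinates. Define the *checksum* of a word $x\in\Omega^T$ by
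$$\sigma(x)=\sum_L\sum_{i\in B_L}h_L(x_i)\pmod M .$$
Define $\sigma(\Lambda)$ in the same way from the fixed coordinates of a line. For each vertex $v$ and template $L$, put
$$D_v=\{x:\ \sigma(x)=v,\ \lambda(x)=\lambda(v)\},$$
$$E_L=\{\Lambda:\ \text{the free coordinate of $\Lambda$ lies in }B_L,\ \sigma(\Lambda)=0,\ \lambda(\Lambda)=\lambda(L)\}.$$
The sets $D_v$ are pairwise disjoint, and they have two incidence properties.

(i) If $\Lambda\in E_L$, its word with free letter $\omega$ lies in $D_{h_L(\omega)}$.

(ii) A word $x\in D_{h_L(\omega)}$ lies on exactly $\#\{i\in B_L:x_i=\omega\}$ lines of $E_L$.

Property (i) follows from the definitions. For (ii), the line through $x$ in direction $i\in B_L$ has checksum $h_L(\omega)-h_L(x_i)$. By injectivity, this vanishes exactly when $x_i=\omega$. In that case the line has level $\lambda(L)$.

**Step 4: counting.** Let $D=|D_0|$. Suppose every block of a word contains each letter exactly $n/r$ times. Then the checksum is $0$, since $M$ divides $n/r$, and the blocks have level $\mathbf 1$. The level of the vertex $0$ has the form $u_au_b\lambda(\omega)$, so the three extra letters can be chosen to put the word in $D_0$. Stirling's formula now gives $D\ge r^Tn^{-O(1)}$.

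Call a word *unbalanced* if some letter count in some block differs from $n/r$ by more than $n^{2/3}$. By Hoeffding's inequality, the number of unbalanced words is $O(r^Te^{-2n^{1/3}})=o(D/n)$.

Counting incidences with (i) and (ii), for every $v\in h_L(\Omega)$ we obtain
$$|E_L|=(1+o(1))\frac nr|D_v|+o(D).$$
By connectedness, $|D_v|=(1+o(1))D$ for every $v$, and $|E_L|=(1+o(1))nD/r$ for every $L$.

**Step 5: packing.** Delete from $E_L$ the $o(D)$ lines that contain an unbalanced word. By (ii), the remaining lines form an $r$-uniform hypergraph of maximum degree at most $n/r+n^{2/3}$. Any two words lie on at most one line. By Fact 2 and averaging, there is a family $\mathcal F_L\subseteq E_L$ of at least $(1-o(1))D$ disjoint lines. By (i), it has $(1+o(1))D$ lines and covers all but $o(D)$ words of $\bigcup_\omega D_{h_L(\omega)}$.

Let $\mathcal M_+$ be the union of the $\mathcal F_L$ over positive templates. Its lines are disjoint, and they miss only $o(D)$ words of $\bigcup_vD_v$.

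The lines of the $\mathcal F_L$ over negative templates are also disjoint, so only $o(D)$ of them contain a missed word. Remove these and call the rest $\mathcal M_-$. Claim 2 holds by construction. Finally, by (7),
$$\sum_{\mathcal M_+}\Phi(\lambda(\Lambda))-\sum_{\mathcal M_-}\Phi(\lambda(\Lambda))=D\Big(\sum_L\epsilon_L\Phi(\lambda(L))+o(1)\Big)<0$$
for large $n$. ∎

We now assume that (c) fails and use Lemma B.1 to contradict (b).

**The instance.** Put $p(\omega)=\gamma\lambda(\omega)$, where $\gamma>0$ is chosen so that $\sum_\omega p(\omega)=\mathbf 1$. Fix a letter $o$ with $p(o)=\gamma\mathbf 1$. For $0<\eta<\frac12$, take the following pieces.

- Pieces $1,\dots,T$ are invariant, with likelihoods $p$.
- Piece $0$ is invariant. It has the same likelihoods, except that $o$ is split into motifs $o_1,\dots,o_K$, with $p_0(o_y)=\gamma\big((1-\eta)\mathbf 1_y+\eta\mathbf 1/K\big)$.
- Piece $\star$ is spurious, with likelihoods $(1-\eta_e)p(\omega)+\eta_e\mathbf 1/|\Omega|$. Here $\eta_e\in\{\eta,2\eta\}$ in two equally weighted environments.

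Assumption 3.2 holds. The class-conditional laws are pairwise distinct because the level $(1,\dots,K)$ occurs. The spurious law arises from $p$ by adding uniform noise, and $p$ arises from $p_0$ by merging $o_1,\dots,o_K$. The budget is $s=T+1$, so a featurizer must drop at least one piece.

**The featurizer.** Write $x=(x_1,\dots,x_T)$. Let $g$ drop exactly one piece, as follows.

| Case | Dropped piece |
|---|---|
| $x\notin U_+$ | $\star$ |
| $x\in U_+$ and $x_\star\ne o$ | the free coordinate of the $\mathcal M_+$-line through $x$ |
| $x\in U_-$ and $x_\star=o$ | the free coordinate of the $\mathcal M_-$-line through $x$ |
| $x\in U_+\setminus U_-$ and $x_\star=o$ | $0$ |

Since $U_-\subseteq U_+$, the cases partition the graphs. Changing the dropped piece changes neither the case nor the line. Hence $g$ is deterministic and stable.

**The risk.** Formula (1) is continuous in $\eta$, so it suffices to show $R(g)<R(g^*)$ at $\eta=0$. Write $p(x)$ and $p(\Lambda)$ for the products of $p$ over the fixed coordinates. Define
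$$A(u)=\sum_{\omega\in\Omega_0}\Phi\big(u\,p_0(\omega)\big),\qquad B(u)=\sum_{\omega\in\Omega}\Phi\big(u\,p(\omega)\big).$$
Because $\Phi$ vanishes on the coordinate axes, $B(u)-A(u)=\gamma\Phi(u)$. The invariant featurizer has
$$K\,R(g^*)=\sum_{x\notin U_+}A(p(x))+\sum_{\Lambda\in\mathcal M_+}\sum_{\omega\in\Omega}A\big(p(\Lambda)p(\omega)\big).$$
The four cases of $g$ contribute, in order,
$$K\,R(g)=\sum_{x\notin U_+}A(p(x))+\sum_{\Lambda\in\mathcal M_+}\sum_{\omega\ne o}A\big(p(\Lambda)p(\omega)\big)+\gamma\sum_{\Lambda\in\mathcal M_-}A(p(\Lambda))+\gamma\sum_{x\in U_+\setminus U_-}\Phi(p(x)).$$
The last sum equals $\sum_{\mathcal M_+}B(p(\Lambda))-\sum_{\mathcal M_-}B(p(\Lambda))$. Subtracting the two risks gives
$$K\big(R(g)-R(g^*)\big)=\gamma^2\Big(\sum_{\mathcal M_+}\Phi(p(\Lambda))-\sum_{\mathcal M_-}\Phi(p(\Lambda))\Big).$$
Since $p(\Lambda)=\gamma^{T-1}\lambda(\Lambda)$, this is negative by claim 3 of the lemma. So (b) fails for small $\eta>0$, and the theorem is proved. ∎

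### B.4 Proof of Corollary 4.2

The exponential loss satisfies (d).

Suppose a loss satisfies (d). Every $t\in\Delta$ has a coordinate at least $1/K$, so $\nu\{t:t_y\ge1/K\}>0$ for some $y$. Let $u$ have $u_y=1$ and all other coordinates equal to $\varepsilon<1$. Then $\Phi(u)\ge c\,\varepsilon^{1-1/K}$ for a constant $c>0$.

In contrast, $\Phi(u)=O(\varepsilon)$ for bounded losses and the binary hinge loss, and $\Phi(u)=O(\varepsilon\log(1/\varepsilon))$ for cross-entropy. None of these is faithful. This includes $\ell_q$ for all $q\ge0$.

For $q<0$, put $m=1-q>1$. The optimal output is $a_y\propto u_y^{1/m}$, which gives
$$|q|\,\Phi(u)=\Big(\sum_yu_y^{1/m}\Big)^m-\sum_yu_y .$$
If $m$ is an integer, the multinomial theorem gives (d).

Conversely, assume (d). Set $u_1=1$ and $u_y=(e^z/(K-1))^m$ for $y>1$. As $\nu$ has compact support, $\Phi(u)$ extends to an entire function of $z$. So does $f(z)=(1+e^z)^m$. The identity $(1+e^z)f'=me^zf$ then holds on all of $\mathbb C$, so $f'/f$ has residue $m$ at $z=i\pi$. This residue is the order of vanishing of $f$ there, hence an integer. ∎

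### B.5 Proof of Theorem 4.3

**(b) ⇒ (a).** Here $R_i^e=cZ_i^e(t)/K$. The hypothesis gives $Z_i^e(t)<Z_j^e(t)\le1$ for $i\in I$ and $j\notin I$. Inequalities (4) and (5) finish the proof as before.

**(a) ⇒ (b).** For $u\in(0,1)^K$, let $X_u$ be a piece with $K+1$ motifs, whose likelihood vectors are $u$ and $(1-u_y)\mathbf 1_y$ for $y\in[K]$. Since $\Phi$ vanishes on the axes, $X_u$ alone has risk $\Phi(u)/K$, and the pair $(X_u,X_v)$ has risk $\Phi(uv)/K$. Also, $\Phi(u)\ge\Phi(\mathbf 1)\min_yu_y>0$ on $\Gamma$.

Suppose there are $a,b,v\in\Gamma$ with $\Phi(av)/\Phi(a)>\Phi(bv)/\Phi(b)$. Rescale $a$ and $b$ into $(0,1)^K$ so that $\Phi(a)/\Phi(b)$ is just below $1$. Then rescale $v$ to be small. We obtain
$$\Phi(a)<\Phi(b),\qquad\Phi(v)<\Phi(b),\qquad\Phi(av)>\Phi(bv).$$

Let $X_a$ and $X_v$ be invariant and $X_b$ spurious. The individual risks are ordered as in (a), yet the fixed pair $(X_b,X_v)$ beats $g^*$. These strict inequalities survive adding a little uniform noise to each piece, with two different amounts for $X_b$ in two environments. The result is an instance of Definition 3.1 that contradicts (a).

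Hence $\Phi(uv)/\Phi(u)$ does not depend on $u$, so $\Phi/\Phi(\mathbf 1)$ is a continuous homomorphism from $\Gamma$ to $(0,\infty)$. It therefore equals $\prod_yu_y^{t_y}$ for some $t\in\mathbb R^K$. Monotonicity gives $t\ge0$, and homogeneity gives $\sum_yt_y=1$. If $\Phi$ is symmetric, then $t=\mathbf 1/K$. ∎
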